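# Entanglement embezzlement by multi-parametric random states: a complexity parameter criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Shekhar and Shukla modelled non-ergodic bipartite states by $N\times N$ matrices of independent Gaussian components. In two of their ensembles the variances decay, exponentially or as a power law, in the product of the row and column indices. We show that the normalized states of these two ensembles can be universal embezzlers: local unitaries extract any fixed entangled state from them while leaving them almost unchanged. As $N\to\infty$, this happens in probability exactly when the complexity parameter satisfies $1/N\ll Y\ll1$. In this window we determine the Schmidt spectrum and the order of the error. For the power-law ensemble with decay scale at least $N$, the error for a fixed target of entropy $S>0$ is asymptotic to $S^2\log\log(1/Y)/\log^2(1/Y)$. At decay scale $N$ this is almost quadratically smaller than the error of the van Dam–Hayden state. For a Bell pair it is then within a factor $O(\log\log N)$ of the best possible at Schmidt rank $N$.

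## I. Introduction

A non-ergodic state is spread unevenly over a product basis. Shekhar and Shukla [1] describe this by Gaussian components with unequal variances, which they combine into one complexity parameter $Y$. They follow the von Neumann and second Rényi entropies from the separable limit $Y=0$ to the ergodic limit, and test their formulation on three ensembles. We ask whether the intermediate states of these ensembles can perform a task that is impossible in both limits.

The task is embezzlement. Van Dam and Hayden [2] showed that two parties who share the state with Schmidt eigenvalues $\lambda_j\propto1/j$, $j\le N$, can extract any fixed entangled state from it without communicating. The loss of fidelity is of order $1/\log N$, while their general lower bound corresponds to a loss of order $1/\log^2N$. Leung and Wang [3] constructed other universal families and looked for better rates by changing the weights. Zanoni, Theurer and Gour [4] characterized embezzling families when communication is allowed. Van Luijk, Stottmeister, Werner and Wilming [5] related embezzlement to dilation invariance of the spectrum, a viewpoint that we use below. Embezzlement has also been found in critical fermion chains [6] and studied for random states with a conserved charge [7].

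We find that two of the three ensembles of [1] are universal embezzlers for $1/N\ll Y\ll1$, and in no other range. The third never is. The exponential ensemble at best matches the van Dam–Hayden rate. The power-law ensemble, with decay scale $N$, has error

$$\varepsilon\simeq S^2\,\frac{\log\log N}{\log^2N}\tag{1}$$

for every fixed target of entanglement entropy $S>0$.

The proof needs the Schmidt spectrum over an unbounded number of scales, and to high accuracy on each. The usual deterministic equivalents for variance profiles [8] describe a single scale. We instead separate the state matrix into three almost orthogonal blocks, and treat the only difficult block by Gaussian resolvent calculus [9].

Section II defines the ensembles and the error. Section III determines the Schmidt spectrum. Section IV derives from it the range of embezzlement, the rates and the entropies. Section V interprets the results and section VI lists open questions. Four derivations are placed in appendices.

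## II. State matrix ensembles and the embezzling error

### A. The three ensembles

Consider the state

$$|\Psi\rangle=Z^{-1/2}\sum_{k,l=1}^NC_{kl}|k\rangle|l\rangle,\qquad Z={\rm Tr}\,CC^\dagger .$$

The $C_{kl}$ are independent centred Gaussians with $\langle|C_{kl}|^2\rangle=h_{kl}$. They are real ($\beta=1$) or circular complex ($\beta=2$), and all results hold in both cases. We impose the unit trace by dividing by $Z$. Conditioning on the trace, as in the analytical part of [1], is not considered.

The ensembles of [1] are as follows, with the decay scale $T$ equal to their product $ab$.

**(i) Constant variance (EB):** $h_{k1}=1$, and $h_{kl}=1/(1+\mu)$ for $l>1$, where $\mu\ge0$.

**(ii) Power-law decay (EP):** $h_{kl}=f(k(l-1)/T)$ with $f(x)=1/(1+x)$.

**(iii) Exponential decay (EE):** the same with $f(x)=e^{-x}$.

Throughout, $N\to\infty$, the parameters $T,\mu$ may depend on $N$, and logarithms are natural. We write $A=O_P(c)$ if $A/c$ is bounded in probability, and $A\asymp_Pc$ if $c/A$ is too. "Typically" means with probability tending to one. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ the Hilbert–Schmidt norm.

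We regard the decreasing singular values of a matrix $X$ as a step function $\sigma_X(t)=\sigma_{\lceil t\rceil}(X)$ in $L^2(0,\infty)$. We use three standard facts.

* **(F1)** $\|\sigma_X-\sigma_{X'}\|\le\|X-X'\|_2$ [10]. Decreasing rearrangement is a contraction in $L^2$ [11].
* **(F2)** If the entries of $X$ are independent Gaussians of variance at most $h_*$, then ${\rm Var}\,\Phi(X)\le h_*\langle|\nabla\Phi|^2\rangle$ [9].
* **(F3)** If $G$ is a real standard Gaussian matrix and $D$ is diagonal, then $\langle\|DGD\|\rangle\le2\|D\|\|D\|_2$ [12]. The complex case follows with an extra factor $\sqrt2$.

In all three ensembles $h_{kl}\le1$ and $h_{k1}=1$. Hence ${\rm Var}\,Z\le2\langle Z\rangle$, and $C$ is a conditional expectation of a standard Gaussian matrix. By (F2) and (F3), typically

$$Z=(1+o(1))\langle Z\rangle,\qquad N/2\le\|C\|^2\le9N. \tag{2}$$

### B. Complexity parameter

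With the choice $\gamma=1/4$ of [1], and with the origin at the separable limit, the complexity parameter of EP and EE is

$$Y=-\frac2{N^2}\sum_{k=1}^N\sum_{l=1}^{N-1}\log\Big(1-\tfrac12f(kl/T)\Big).$$

We call the regime

$$NY\to\infty,\qquad Y\to0 \tag{3}$$

the *window*. To express it through $T$, put

$$L=\log\frac N{\sqrt T},\qquad F(y)=\int_0^yf,\qquad W=\begin{cases}L&\text{(EE)},\\ L^2&\text{(EP)}.\end{cases}$$

The sum $H=\langle Z\rangle-N$ satisfies $H\le N^2Y\le2H$. Since $f$ decreases, $I-2N\le H\le I$, where

$$I=N^2\int_0^1\!\!\int_0^1f(e^{2L}xy)\,dx\,dy=T\int_0^{e^{2L}}F(y)\frac{dy}y .$$

Thus $Y\to0$ is equivalent to $L\to\infty$, and in that case $I\sim2TW$. The window is therefore the regime $L\to\infty$, $N/T=o(W)$. Inside it,

$$\langle Z\rangle\sim2TW,\qquad NY\asymp TW/N,\qquad\log(1/Y)=2L+O(\log L). \tag{4}$$

### C. Embezzling error

Let the target $|\phi\rangle$ have Schmidt eigenvalues $\phi_1\ge\dots\ge\phi_d>0$ and entropy $S=-\sum\phi_i\log\phi_i$. Its embezzling error is

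$$\varepsilon_\phi=1-\max_{U_A,U_B}\big|\langle\Psi\otimes\phi|\,U_A\otimes U_B\,|\Psi\otimes00\rangle\big| .$$

An ensemble is *embezzling* if $\varepsilon_\phi\to0$ in probability for every fixed $\phi$.

For a nonincreasing $\sigma\ge0$ in $L^2(0,\infty)$, let $\sigma^\phi$ be the decreasing rearrangement of the disjoint union of the functions $\sqrt{\phi_i}\,\sigma$. By von Neumann's trace inequality the best unitaries align the ordered Schmidt bases, so

$$2Z\varepsilon_\phi=\mathcal D_\phi(\sigma_C)^2,\qquad\mathcal D_\phi(\sigma)=\|\sigma-\sigma^\phi\|. \tag{5}$$

By (F1), $\sigma\mapsto\sigma^\phi$ is a contraction. The triangle inequality then gives

$$|\mathcal D_\phi(\sigma)-\mathcal D_\phi(\sigma')|\le2\|\sigma-\sigma'\|,\qquad\varepsilon_{\phi^{\otimes n}}\le n^2\varepsilon_\phi. \tag{6}$$

Let $\lambda_1$ be the largest Schmidt eigenvalue of $\Psi$. Then

$$\varepsilon_\phi\ge\tfrac12(1-\sqrt{\phi_1})^2\lambda_1,\qquad1-\varepsilon_\phi\le\sqrt{N\lambda_1\phi_1}. \tag{7}$$

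The first bound retains only $0<t\le1$ in eq. (5). The second follows from $\sigma_C^\phi\le\sqrt{Z\lambda_1\phi_1}$ and the Cauchy–Schwarz inequality.

## III. Schmidt spectrum in the window

### A. A box and a tent

It is convenient to view the spectrum on a logarithmic index scale. Define

$$\xi(u)=\sqrt{\frac t{2T}}\;\sigma_C(t),\qquad t=2\sqrt T\,e^u .$$

Tensoring with a maximally entangled state of rank $d$ translates $\xi$ by $\log d$. Define also

$$w(u)=\begin{cases}\mathbf 1_{[-L,0]}(u)&\text{(EE)},\\ (L-|u|)_+&\text{(EP)},\end{cases}\qquad\int w=W .$$

**Result 1.** *For EE and EP in the window (3),*

$$\int_{-\infty}^\infty\big(\xi(u)-\sqrt{w(u)}\big)^2du=O_P(1+N/T). \tag{8}$$

For $T\ge N$ the error thus stays bounded, although $W$ diverges. With $\bar\sigma(t)^2=2Tw(u)/t$, eq. (8) reads $\|\sigma_C-\bar\sigma\|^2=O_P(T+N)$. We prove it in this form.

### B. Separation into three blocks

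Delete the first column of $C$ and append a column with variances $f(kN/T)$. By (F1) this changes $\sigma_C$ by $O_P(N)$ in squared norm. For the rest of this section and in appendices A–C we may therefore take the symmetric profile $h_{kl}=f(kl/T)$, $1\le k,l\le N$.

For an integer $m$ with $\sqrt T\le m\le50\sqrt T$, write

$$C=\begin{pmatrix}C_0&P\\Q&X_m\end{pmatrix},\qquad r_k=\sum_{l>m}h_{kl},$$

where $C_0$ is $m\times m$. Let $\tau_m$ be the decreasing sequence formed from the singular values of $X_m$ and two copies of $\sqrt{r_1},\dots,\sqrt{r_m}$. Appendix A shows that

$$\langle\|\sigma_C-\tau_m\|^2\rangle=O(T). \tag{9}$$

Appendix B shows that the row sums follow the proposed profile:

$$\int_0^{2m}\big(\sqrt{r_{\lceil t/2\rceil}}-\bar\sigma(t)\big)^2dt=O(T+N). \tag{10}$$

### C. The remaining block

**Case EE:** Take $m=\lceil\sqrt T\rceil$. Then

$$\langle\|X_m\|_2^2\rangle\le\int_{\sqrt T}^\infty\!\int_{\sqrt T}^\infty f(xy/T)\,dx\,dy=T\int_1^\infty f(z)\log z\,dz=O(T).$$

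The block can be discarded, and eqs. (9) and (10) give eq. (8).

**Case EP:** Now $X_m$ carries half of the total weight. Let $\hat X_m$ be built from the same standard Gaussians, with variances $T/(kl)$. Since $(\sqrt a-\sqrt b)^2\le|a-b|$,

$$\langle\|X_m-\hat X_m\|_2^2\rangle\le\sum_{k,l>m}\frac{T^2}{k^2l^2}\le T .$$

We may thus use $\hat X_m$ in the definition of $\tau_m$. We apply eq. (9) with two different cuts, $m=\lceil\sqrt T\rceil$ and $40m$.

Consider first the cut $m$. Appendix C shows that there is a constant $x_1$ such that, typically and uniformly in $3m\le K\le Ne^{-x_1}$,

$$\sigma_{\hat X_m}(2K-2m)^2=\frac{Tx}K\Big[1+O\Big(\frac1{x^2}+\frac m{Kx}\Big)\Big],\qquad x=\log\frac NK. \tag{11}$$

At $K=3m$ this is $(\frac13+o(1))\sqrt T L$, whereas $r_1\ge\dots\ge r_m\sim\sqrt TL$. Hence $\tau_m(t)=\sigma_{\hat X_m}(t-2m)$ for $t>6m$. Also $Tx/K=\bar\sigma(2K)^2$. The range covered by eq. (11) therefore contributes to $\|\tau_m-\bar\sigma\|^2$ at most a constant times

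$$T\int_{3m}^{Ne^{-x_1}}\Big(\frac1{x^3}+\frac{m^2}{K^2x}\Big)\frac{dK}K=O(T).$$

For larger $t$, both $\tau_m^2$ and $\bar\sigma^2$ are $O(T/N)$, and both vanish beyond $2N$. This proves the required estimate on $t>6m$.

Now take the cut $40m$. By (F2) and (F3), typically $\|\hat X_{40m}\|^2\le\frac9{40}\sqrt TL$. The row sums for this cut satisfy $r_{3m}\sim\frac13\sqrt TL$, which is larger. The first $6m$ entries of $\tau_{40m}$ are consequently $\sqrt{r_1},\dots,\sqrt{r_{3m}}$, each taken twice. Eqs. (9) and (10) give the estimate on $t\le6m$. This completes the proof of Result 1.

## IV. Embezzlement and growth of the entropies

### A. Range of the complexity parameter

**Result 2.** *EE and EP are embezzling if and only if $NY\to\infty$ and $Y\to0$. EB is not embezzling for any choice of $\mu(N)$.*

Let $\bar\sigma_*(t)=\sup_{t'\ge t}\bar\sigma(t')$. This nonincreasing function satisfies $\|\bar\sigma_*-\bar\sigma\|^2\le2T$. Put $\Delta_\phi=\mathcal D_\phi(\bar\sigma_*)/\sqrt{2T}$. In the window, eqs. (2), (4)–(6) and (8) give

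$$\sqrt{2W\varepsilon_\phi}=(1+o_P(1))\Big[\Delta_\phi+O_P\big(\sqrt{1+N/T}\big)\Big]. \tag{12}$$

The error terms are uniform in $\phi$, so one realization of $\Psi$ serves all targets. For fixed $\phi$ and large $L$, appendix D gives

$$\begin{aligned}\text{EE:}&\quad\tfrac14\log\frac1{4\phi_1}\le\Delta_\phi^2\le2+2\log\frac1{\phi_d},\\ \text{EP:}&\quad\Delta_\phi^2=\tfrac12S^2\log L+O(1).\end{aligned} \tag{13}$$

Since $N/T=o(W)$, it follows that $\varepsilon_\phi\to0$ in the window.

If condition (3) fails, then along a subsequence either $NY$ is bounded above or $Y$ is bounded away from zero. Fix any entangled target. In the first case, eq. (2) keeps $\lambda_1$ away from zero, and so does the first bound in eq. (7) for $\varepsilon_\phi$. In the second case $N\lambda_1$ is typically bounded. The second bound then gives $\varepsilon_{\phi^{\otimes n}}\ge1/2$ for some fixed $n$, and so $\varepsilon_\phi\ge1/(2n^2)$.

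For EB, pass to a subsequence on which $N/(1+\mu)$ is bounded or diverges. If it is bounded, $\lambda_1$ stays away from zero. If it diverges, removing the first column changes the normalized state by $o_P(1)$ and typically leaves $N\lambda_1\le10$. By eq. (6), the same two arguments apply.

### B. Size of the error

**Result 3.** *Fix an entangled target. In the window,*

$$\varepsilon_\phi\asymp_P\frac1{NY}+\frac1{\log(1/Y)}\quad\text{(EE)},\qquad\varepsilon_\phi\asymp_P\frac1{NY}+\frac{\log\log(1/Y)}{\log^2(1/Y)}\quad\text{(EP)}. \tag{14}$$

*If moreover $N/T=o(\log L)$, in particular if $T\ge N$, then for EP*

$$\varepsilon_\phi=(1+o_P(1))\;S^2\,\frac{\log\log(1/Y)}{\log^2(1/Y)}. \tag{15}$$

The upper bounds in eq. (14) follow from eqs. (4), (12) and (13). When $N/T=o(\log L)$, the same equations give $\varepsilon_\phi=(1+o_P(1))S^2\log L/(4L^2)$ for EP. This is eq. (15).

For the lower bounds, eqs. (2) and (7) give $\varepsilon_\phi\ge c/(NY)$ typically. It remains to consider subsequences on which the second term of eq. (14) is much larger than the first. For EP these are covered by eq. (15). For EE they have $N/T\to0$, so the $O_P$ term in eq. (12) is at most some constant $A$ with any prescribed probability below one. By eq. (13) we can fix $n$ with $\Delta_{\phi^{\otimes n}}\ge A+1$. Eq. (6) then gives $\varepsilon_\phi\ge c/(n^2L)$.

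Result 1 also covers growing targets. Let $\phi$ be maximally entangled, with $(\log d)/L\to\delta$. Since it acts on $\xi$ by translation, the fidelity $1-\varepsilon_\phi$ converges in probability to

$$(1-\delta)_+\quad\text{(EE)},\qquad\int\sqrt{(1-|v|)_+\,(1-|v-\delta|)_+}\;dv\quad\text{(EP)}.$$

### C. Comparison with arbitrary states

At $T=N$ we have $2L=\log N$, and eq. (15) becomes eq. (1). The van Dam–Hayden state has $\lambda_1\sim1/\log N$, so by eq. (7) its error is at least of order $1/\log N$.

For a Bell pair, no state of Schmidt rank at most $N$ does much better than EP. With $n=\lceil\log_2N\rceil$, every such state has

$$\varepsilon_{\rm Bell}\ge\frac1{2(n+1)(n+2)}. \tag{16}$$

A bound of this order is due to [2]; we include a short proof. Let $\lambda(t)=\sigma_C(t)^2/Z$ and $z_i^2=\int_{2^{i-1}}^{2^i}\lambda$ for $i\in\mathbb Z$, with $z_i\ge0$. A Bell pair shifts these blocks by one step, so $2\varepsilon_{\rm Bell}\ge\sum(z_i-z_{i-1})^2$. As $z_{n+1}=0$, we get $z_i^2\le2(n+1)\varepsilon_{\rm Bell}$ for $0\le i\le n$. Inserting this in $1=2z_0^2+z_1^2+\dots+z_n^2$ gives eq. (16).

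### D. Von Neumann and second Rényi entropies

**Result 4.** *In the window,*

$$R_1=\log N-(c+o_P(1))\log\frac1Y,\qquad R_2=\log N-(1+o_P(1))\log\frac1Y,$$

*where $c=3/4$ for EE and $c=1/2$ for EP.*

Let $\pi(u)=t\lambda(t)=\xi^2/\int\xi^2$. Then

$$R_1=\log(2\sqrt T)+\int u\,\pi\,du-\int\pi\log\pi\,du .$$

We have $\pi\le1$, and $\pi=0$ for $u>L$. By eq. (2), typically $\pi\le e^{u+L}$. By eq. (8), $\int|\pi-w/W|\to0$ in probability. Hence $\int u\pi$ equals $-L/2+o_P(L)$ for EE and $o_P(L)$ for EP. The last term lies between $0$ and $\log(2e\int|u|\pi)=O(\log L)$. With $\log\sqrt T=\log N-L$ and eq. (4), this gives $R_1$.

For $R_2$, we have $\sum\lambda_j^2\le\lambda_1=O_P(N/(TW))$. Conversely, the first $\lceil T/N\rceil$ columns have variances at least $f(1)$. The corresponding diagonal entries of $C^\dagger C$ typically give $\|C^\dagger C\|_2^2\ge c'NT$. Thus $R_2=\log(T/N)+O_P(\log L)$, and $\log(T/N)=\log N-2L$.

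## V. Discussion: what the complexity parameter controls

Variances that depend on the product of the indices have hyperbolic level curves. Row $k$ then carries a weight of roughly $T/k$, and so does column $k$. This produces the harmonic spectrum of [2] without any tuning. The number of octaves that it covers is of order $\log(1/Y)$. The condition $NY\gg1$ ensures that the separable first column has negligible weight.

Thus $Y$ alone locates the embezzling regime in both EE and EP, in agreement with the single-parameter idea of [1]. It does not determine the quality of embezzlement, which depends on the shape of $w$. Translating a box loses a fraction of order $1/L$ at its edges. A tent vanishes at its edges, and its loss is governed by the Fisher information $\int w'^2/w$, which grows only as $\log L$. That nonuniform weights can improve an embezzler has been noted before [3, 13]. In EP they arise from the tail of $f$.

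The window is also far from separable, even though $Y\to0$. Both entropies vary logarithmically with $Y$ there, and the slope of $R_1$ depends on the ensemble. These are asymptotic statements. For the size $N=1024$ used in [1] and $T=N$, we have only $L\approx3.5$, so the corrections need not be small.

Finally, the parties must know which state was drawn. The ensemble average of $|\Psi\rangle\langle\Psi|$ is diagonal in the product basis, so local unitaries chosen independently of the realization cannot produce an entangled target.

## VI. Conclusion

The exponential and power-law ensembles of [1] are universal embezzlers precisely in the window $1/N\ll Y\ll1$. On a logarithmic index scale their Schmidt spectra are a box and a tent, respectively. For $T\ge N$, the leading error of the power-law ensemble depends on a fixed target only through its entropy.

Several questions remain open. For EE we have found the order of the error, but its constant requires the spectrum near the index $\sqrt T$. We have not classified the decay functions $f$ that lead to embezzlement. It would also be interesting to know whether the eigenstates of a local Hamiltonian can have a tent-shaped spectrum.

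## Appendix A: Derivation of eq. (9)

Let $D={\rm diag}(\sqrt{r_1},\dots,\sqrt{r_m})$ and $E=PP^\dagger-D^2$. Then $\langle|E_{jk}|^2\rangle\le2\sum_{l>m}h_{jl}h_{kl}$. Since $\sum_{j\le m}h_{jl}\le m$,

$$\langle\|ED^{-1}\|_2^2\rangle\le2m^2. \tag{A1}$$

Put $M=(PP^\dagger)^{1/2}$. For a basis vector $e_k$ we have $Ee_k=(M+\sqrt{r_k})(M-D)e_k$. As $M\ge0$, this implies $\|M-D\|_2\le\|ED^{-1}\|_2$. By (F1), the singular values of $P$ can be replaced by the $\sqrt{r_k}$ at mean squared cost at most $2m^2$. The same holds for $Q$.

We next show that $X_m$ is small on the row space of $P$. For large $N$ we have $N\ge2m$, so $\hat P=D^{-1}P$ has rank $m$ almost surely. Set $V=(\hat P\hat P^\dagger)^{-1/2}\hat P$. Then $\Pi_P=V^\dagger V$ projects onto the row space of $P$, and

$$\|\hat P-V\|_2\le\|\hat P\hat P^\dagger-1\|_2\le r_m^{-1/2}\|ED^{-1}\|_2 .$$

The block $X_m$ is independent of $P$, and $\langle X_m^\dagger X_m\rangle={\rm diag}(r_l)_{l>m}\le r_m$. Writing $V=\hat P+(V-\hat P)$ and using eq. (A1), we obtain

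$$\langle\|X_m\Pi_P\|_2^2\rangle\le2\sum_{k\le m}\sum_{l>m}\frac{h_{kl}}{r_k}\,r_l+4m^2. \tag{A2}$$

Each inner sum is a weighted average of the $r_l$. We claim that it is at most $T/m$.

**Case EE:** This is immediate from $r_l\le T/l$.

**Case EP:** Put $\mathcal H=\sum_{m<l\le N}1/l$, so that $r_l\le T\mathcal H/l$. The weights are proportional to $\frac1l\cdot\frac l{l+T/k}$. The second factor increases with $l$, while $r_l$ decreases. By Chebyshev's sum inequality the average is at most $\mathcal H^{-1}\sum_{l>m}r_l/l\le T/m$.

So the right side of eq. (A2) is $O(T)$. The same bound holds for $\Pi_QX_m$, where $\Pi_Q$ projects onto the column space of $Q$. Also $\langle\|C_0\|_2^2\rangle\le m^2$. Hence, at mean squared cost $O(T)$, we can replace $C$ by

$$\begin{pmatrix}0&P\\Q&X'\end{pmatrix},\qquad X'=(1-\Pi_Q)X_m(1-\Pi_P).$$

Its three blocks have mutually orthogonal row spaces and mutually orthogonal column spaces. Its nonzero singular values are therefore those of $P$, $Q$ and $X'$ together. Replacing $\sigma_{X'}$ by $\sigma_{X_m}$ costs another $O(T)$, and eq. (9) follows.

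## Appendix B: Derivation of eq. (10)

The function

$$r(K)=\int_m^Nf(Ky/T)\,dy=\frac TK\big[F(NK/T)-F(mK/T)\big]$$

is decreasing and at most $N$, and $|r_k-r(k)|\le1$. By telescoping, $\int_0^m|r_{\lceil K\rceil}-r(K)|\,dK\le m+N$. With $A=m/\sqrt T\le50$ and $K=\sqrt Te^u$,

$$\int_0^m|r(K)-\bar\sigma(2K)^2|\,dK=T\int_{-\infty}^{\log A}\big|F(e^{u+L})-F(Ae^u)-w(u)\big|\,du .$$

Since $F(y)\le y$, the term $F(Ae^u)$ contributes at most $A^2$ to the integral. The range $0\le u\le\log A$ contributes $O(1)$. For $u<0$, put $v=u+L$. Then $F(e^v)-w$ equals $1-\exp(-e^v)-\mathbf 1_{v\ge0}$ for EE and $\log(1+e^v)-v_+$ for EP. Both functions are integrable on the real line. Now $(\sqrt a-\sqrt b)^2\le|a-b|$ gives eq. (10).

## Appendix C: Derivation of eq. (11)

Let $m=\lceil\sqrt T\rceil$, let $x_0$ be a large constant, and take $2m\le K\le Ne^{-x_0}$. Put

$$x=\log\frac NK,\qquad s=\frac{Tx}K,\qquad m'=\max(m,\lceil K/x^3\rceil),\qquad\nu=\frac{m'}K\in[x^{-3},\tfrac12].$$

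Let $p$ be the least even integer with $p\ge x^4$. In the window, $K\ge\sqrt T\ge e^L/L^2$ and $x\le L$. We call a quantity *negligible* if it is $O(L^ce^{-L})$ for some constant $c$.

Let $X$ be the part of $\hat X_m$ with both indices above $m'$. All index sums below run over $(m',N]$. The variances of $X$ are at most $h_*=T/m'^2$, and

$$h_*/s\le x^5/K,\qquad\sum_l1/l\le2x .$$

**Smoothed counting function:** Define

$$\chi(\lambda)=\frac{\lambda^p}{\lambda^p+s^p}=\frac1p\sum_\zeta\frac\lambda{\lambda-\zeta}. \tag{C1}$$

Here $\zeta=-se^{i\omega}$, and $\omega$ runs over the midpoints of $p$ equal subintervals of $(-\pi,\pi)$. For such $\zeta$, let

$$G=\zeta(\zeta-XX^\dagger)^{-1},\qquad\tilde G=\zeta(\zeta-X^\dagger X)^{-1}.$$

For $\lambda\ge0$ we have $|\zeta-\lambda|\ge\max(s,\lambda)/p$. Hence $\|G\|,\|\tilde G\|\le p$ and $\|X^\dagger G\|\le p\sqrt s$. By symmetry of the profile, $\alpha_k=\langle G_{kk}\rangle=\langle\tilde G_{kk}\rangle$.

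**Equation for the resolvent:** We have $\zeta(G_{kk}-1)=\sum_lX_{kl}(X^\dagger G)_{lk}$. Gaussian integration by parts gives

$$\langle X_{kl}(X^\dagger G)_{lk}\rangle=\frac T{kl}\Big\langle G_{kk}\tilde G_{ll}+\frac{2-\beta}\zeta(X^\dagger G)_{lk}^2\Big\rangle .$$

As functions of $X$, the entries of $G$, $\tilde G$ and $s^{-1/2}X^\dagger G$ are Lipschitz with constant $2p^2/\sqrt s$. Moreover $\langle(X^\dagger G)_{lk}\rangle=0$, because this entry changes sign with row $k$ of $X$. By (F2), the average on the right is $\alpha_k\alpha_l+O(p^4h_*/s)$, and this error is negligible.

Put $g=\sum_l\alpha_l/l$ and $\kappa=Tg/\zeta$. Summing over $l$, and then also over $k$, we find

$$\alpha_k\Big(1-\frac\kappa k\Big)=1+\text{negl.},\qquad\sum_k(1-\alpha_k)=\frac Kx\,e^{-i\omega}\,(g^2+\text{negl.}). \tag{C2}$$

Since $|\alpha_k|\le p$, the first relation gives $|k-\kappa|\ge k/(2p)$. As $p/m'$ is negligible, $|y-\kappa|\ge y/(4p)$ for every real $y\in[m',N]$. We can therefore replace the sum defining $g$ by an integral:

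$$g=\int_{m'}^N\frac{dy}{y-\kappa}+\text{negl.} \tag{C3}$$

**Solution for large $x$:** Write $g=x+\delta$ and $z=-\kappa/K=(1+\delta/x)e^{-i\omega}$. The bound $|\alpha_l|\le p$ gives $|z|\le2p$. Each ${\rm Im}(\alpha_l/\zeta)$ has the sign opposite to ${\rm Im}\,\zeta$. Thus $z$ and $e^{-i\omega}$ lie strictly on the same side of the real axis. With principal logarithms, eq. (C3) becomes

$$\delta=-\log(\nu+z)+O(x^{-3}).$$

Since $\nu/(4p)\le|\nu+z|\le3p$, we get $\delta=O(\log x)$. The position of $z$ fixes the branches, and so

$$\delta=i\omega-\log\Big(1+\frac\delta x\Big)-\log\Big(1+\frac{\nu e^{i\omega}}{1+\delta/x}\Big)+O(x^{-3}).$$

This gives first $\delta=O(1)$, then $\delta=i\omega+O(\nu+1/x)$, and finally

$$\delta=i\omega\Big(1-\frac1x\Big)-\log(1+\nu e^{i\omega})+O\Big(\frac\nu x+\frac1{x^2}\Big).$$

Therefore

$$g^2=x^2+2i\omega(x-1)-\omega^2-2x\log(1+\nu e^{i\omega})+O(\nu+1/x).$$

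The average of $e^{-i\omega}$ over the $p$ points is exactly zero. The averages of $i\omega e^{-i\omega}$, $\omega^2e^{-i\omega}$ and $e^{-i\omega}\log(1+\nu e^{i\omega})$ are $1$, $-2$ and $\nu$, up to $O(1/p)$. Eqs. (C1) and (C2) now yield

$$\langle{\rm Tr}\,\chi(XX^\dagger)\rangle=2(K-m)+O(K\eta),\qquad\eta=\frac1{x^2}+\frac m{Kx}. \tag{C4}$$

**From averages to singular values:** Since $\chi'\le p/s$, (F2) bounds the variance of this trace by $4h_*(p/s)^2\langle\|X\|_2^2\rangle=O(x^{14})$. A deviation larger than $K/x^2$ thus has negligible probability. By interlacing, restoring the deleted rows and columns changes the trace by at most $2(m'-m)=O(K/x^3)$.

Typically, then, ${\rm Tr}\,\chi(\hat X_m\hat X_m^\dagger)$ obeys the estimate (C4) simultaneously at the $O(L^3)$ grid points $K=2m(1+L^{-2})^i$ in the allowed range.

Let $n(\cdot)$ count the eigenvalues of $\hat X_m\hat X_m^\dagger$ above a given level. We have $\chi\ge1-e^{-x^2/2}$ above $s(1+x^{-2})$, and $\chi\le e^{-x^2}$ below $s(1-x^{-2})$. There are at most $N=Ke^x$ eigenvalues. Hence at every grid point

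$$n\big(s(1+x^{-2})\big)-O(K\eta)\le2(K-m)\le n\big(s(1-x^{-2})\big)+O(K\eta).$$

Finally, take any $K\in[3m,Ne^{-x_0-1}]$. Apply these bounds at grid points on either side of $K$, at relative distance a sufficiently large constant times $\eta$. Such points exist when $x_0$ is large. Since $-d\log s/d\log K=1+1/x$, this proves eq. (11) with $x_1=x_0+1$.

## Appendix D: Derivation of eq. (13)

Use the rescaled index $K=e^u$ and put $y(K)=\bar\sigma_*(2\sqrt TK)^2/\sqrt T$. Define $y^\phi$ from $\bar\sigma_*^\phi$ in the same way. Then

$$\Delta_\phi^2=\int_0^\infty\big(\sqrt y-\sqrt{y^\phi}\big)^2dK .$$

Let $n(s)$ and $n^\phi(s)$ be the lengths of the sets $\{y>s\}$ and $\{y^\phi>s\}$, and put $q(s)=sn(s)$. By definition of the rearrangement,

$$s\,n^\phi(s)=\sum_i\phi_i\,q(s/\phi_i). \tag{D1}$$

**Case EE:** Here $y=\min(e^L,1/K)$ for $K\le1$, and $y=0$ beyond. So $q=1$ on $[1,e^L)$. By eq. (D1), $y^\phi=y$ for $e^{-L}/\phi_d<K<1$. Outside this interval each function has integral $1+\log(1/\phi_d)$, which gives the upper bound.

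For the lower bound, note that $y^\phi\le\phi_1e^L$. Thus $y^\phi\le y/4$ on $e^{-L}\le K\le e^{-L}/(4\phi_1)$, where the integrand is at least $1/(4K)$.

**Case EP:** For $u>1-L$ we have $y=e^{-u}w(u)$, and $q(s)=w(u)$ at $s=y(e^u)$. Wherever $w\ge2$, differentiation gives

$$\frac{dq}{d\log s}=\pm1+O(1/w),$$

with the sign of $u$.

Choose a large constant $c_0$, depending on $\phi$. Suppose that $w=w(u)\ge c_0$ and $|u|\ge c_0$, and let $s=y(e^u)$. For $|v|\le1$, eq. (D1) gives

$$n^\phi(se^v)=\frac{e^{-v}}s\big[w\pm(v+S)+O(1/w)\big].$$

The value $y^\phi(e^u)=se^v$ is found by equating this to $e^u=w/s$. The solution is $v=\pm S/w+O(w^{-2})$. Hence

$$\big(\sqrt y-\sqrt{y^\phi}\big)^2dK=w\,(e^{v/2}-1)^2du=\Big[\frac{S^2}{4w}+O(w^{-2})\Big]du .$$

Integrating over both sides of the tent gives $\frac12S^2\log L+O(1)$.

Three ranges remain, and each contributes $O(1)$. For $|u|<c_0$, the same argument with $|dq/d\log s|\le2$ gives $v=O(1/L)$. For $K\le e^{c_0-L}$, both functions are at most $e^L$. For $K\ge e^{L-c_0}$, both are $O(e^{-L})$ by monotonicity, and both vanish beyond $K=d\,e^L$. This proves eq. (13).
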